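# A LETHARGY THEOREM FOR THE MEMORY OF LINEAR-SPAN FIXED POINT METHODS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern-type methods for convex feasibility problems store only a few vectors, and their convergence for quasi-nonexpansive mappings rests on demiclosedness. Let $T$ be quasi-nonexpansive with $I-T$ merely closed at zero. Let $\delta_k(T)$ be the distance from its minimum-norm fixed point to the closed span of all values of $T$ that can be obtained from the origin, by linear combinations and evaluations of $T$, with $k$ stored vectors. In infinite dimensions we determine all possible sequences $(\delta_k(T))$: they are the nonincreasing null sequences that decrease strictly as long as they are positive. In particular, one single-valued mapping defeats every linear-span method with bounded memory, even in the weak topology. This holds although evaluations are exact and repeatable and the coefficients may depend on complete knowledge of the mapping. Such a mapping is necessarily discontinuous. We also show that for each $k$ there is a mapping whose fixed point can be approximated in norm in this model with $k+1$ vectors but not with $k$.

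*2020 Mathematics Subject Classification*: 47H09, 47J26, 41A65, 68Q17.

*Key words and phrases*: Quasi-nonexpansive mapping, Halpern iterative scheme, Convex feasibility problem, Demiclosedness, Bounded memory, Lethargy theorem.

## 1. INTRODUCTION

Moudafi [12] extended the split feasibility problem of Censor and Elfving [5] to the problem

$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By, \tag{1.1}$$

where $C,Q$ are closed convex sets in Hilbert spaces and $A,B$ are bounded linear operators. His algorithm converges weakly, and he asked for a strongly convergent one. Naraghirad [13] answered with schemes of Halpern type [7], and also treated sets described by quasi-nonexpansive mappings. His scheme for that case needs no projections, and it stores only two iterates and two anchors.

All spaces below are real. Let $H$ be a Hilbert space, let $P_C$ be the metric projection onto $C$, and let $T:H\to H$ have a nonempty fixed point set $F(T)$. The mapping $T$ is *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x\in H$ and $z\in F(T)$. In that case $F(T)$ is closed and convex. It is *directed* if it satisfies the stronger inequality $\langle x-Tx,z-Tx\rangle\le0$. We call $I-T$ *closed at zero* if $x_n\to x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$, and *demiclosed at zero* if weak convergence $x_n\rightharpoonup x$ suffices.

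The introduction of [13] speaks of closedness, while its theorems assume demiclosedness. Under demiclosedness, a relaxed Halpern iteration with suitable parameters converges strongly [10]. Under closedness, the following result of Bauschke, Chen and Wang is available. It is related to the shrinking projection method [14].

**Theorem 1.1** ([1]). *Let $T:H\to H$ be quasi-nonexpansive with $I-T$ closed at zero. Let $x_0\in H$, $C_0=H$, and*

$$C_{n+1}=C_n\cap\{z:\|z-Tx_n\|\le\|z-x_n\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.$$

*Then $x_n\to P_{F(T)}x_0$.*

This method retains every half-space that it generates, which suggests a question.

**Question 1.1.** If $I-T$ is only closed at zero, what accuracy can be reached with $k$ stored vectors?

We use the following model, in which $V_t$ is the span of the stored vectors.

**Definition 1.1.** A *run of $T$ with memory $k$* is a finite or infinite sequence of subspaces $V_t$ and points $x_t$ such that

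$$V_0=\{0\},\qquad x_t\in V_{t-1},\qquad V_t\subset V_{t-1}+\mathbb R\,Tx_t,\qquad \dim V_t\le k. \tag{1.2}$$

Let $R_k(T)$ be the union of the spaces $V_t$ over all such runs. For quasi-nonexpansive $T$, put

$$M_k(T)=\overline{\operatorname{span}}\,T(R_k(T)),\qquad \delta_k(T)=\operatorname{dist}\big(P_{F(T)}0,\,M_k(T)\big).$$

The Mann, Ishikawa and Halpern iterations, their inertial versions, and the Haugazeau-type method of [2] have bounded memory when applied to $T$. Nonzero anchors and starting points are treated in Corollary 5.1. There is no rule in (1.2) for choosing the coefficients, so they may be adaptive, random, or based on full knowledge of $T$.

In this paper we answer Question 1.1 in this model. Theorem 5.1 shows that, in infinite dimensions, $(\delta_k(T))$ is a nonincreasing null sequence which decreases strictly while positive, and that every such sequence occurs. This is an analogue for memory of Bernstein's lethargy theorem [4]. Choosing a positive sequence gives one mapping on which all runs with bounded memory fail.

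The main difficulty is that a run can recompute what it has forgotten. It can also add several vectors together and separate them later by exact cancellation. For continuous $T$ these devices are so strong that memory one suffices (Proposition 5.1). We therefore construct $T$ against all runs simultaneously. Section 3 supplies the geometry, and Section 4 controls recomputation.

Memory has been studied in finite-dimensional optimization and feasibility through tradeoffs between bits and queries [11, 16]. Here the number of queries and the scalar memory are unlimited, but vectors must be formed linearly. Three ingredients have earlier sources. The slowly turning unit vectors of Section 3 are modelled on Hundal's example [8]. Our clean computations are a linear analogue of the black-white pebble game of Cook and Sethi [6]. Ranks across a cut are used in [15] to measure the memory of a fixed-step first-order method.

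## 2. PRELIMINARIES

The sets $R_k(T)$ make sense for any self-mapping of a vector space.

**Lemma 2.1.** *For every such mapping, $R_k(T)\subset\operatorname{span}T(R_k(T))\subset R_{k+1}(T)$.*

*Proof.* The first inclusion follows from (1.2). For the second, let $v\in R_{k+1}(T)$ and $c\in\mathbb R$, and let $(V_t)$ be a run with memory $k$ that reaches $x$. A run reaching $v$ can be continued through the spaces $\mathbb Rv+V_t$ and then to $\mathbb R(v+cTx)$. Now induct on the number of summands. ∎

We next describe evaluations of a mapping formally, before assigning vectors to them. For a set $\mathcal A$, let $\mathbb R^{(\mathcal A)}$ be the vector space with basis $\mathcal A$.

**Definition 2.1.** A *system* is a set $\mathcal A$ of *atoms* with a map $q:\mathcal A\to\mathbb R^{(\mathcal A)}$. The atoms in the support of $q(\alpha)$ are the *parents* of $\alpha$. We require that there be no infinite sequence in which each term is a parent of the preceding one.

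The atom $\alpha$ represents the answer to the query $q(\alpha)$. We write $\beta\preceq\alpha$, and call $\beta$ an *ancestor* of $\alpha$, if $\beta$ is reached from $\alpha$ by passing to a parent zero or more times. By König's lemma each atom has finitely many ancestors.

A *lower set* contains all ancestors of its members. A *slice* is a difference of two lower sets. A slice $S$ is itself a system, obtained by deleting from each query the coordinates outside $S$. Its order is the restriction of $\preceq$.

A *layering* is a sequence of disjoint sets $S_1,S_2,\dots$ whose partial unions are lower sets. For a finite layering $\mathbf S=(S_1,\dots,S_n)$, let $|\mathbf S|$ be its union. For $\xi=\sum_\alpha\xi_\alpha\alpha$, put

$$\Sigma_{\mathbf S}\,\xi=\Big(\sum_{\alpha\in S_1}\xi_\alpha,\ \dots,\ \sum_{\alpha\in S_n}\xi_\alpha\Big)\in\mathbb R^n.$$

**Definition 2.2.** A *model* is a triple $(X,p,G)$, where $X$ is a separable Hilbert space, $p\in X$, and $G\subset X\times X$ is a norm-closed set disjoint from the diagonal. A *realization* of $\mathcal A$ in it is a linear map $J:\mathbb R^{(\mathcal A)}\to X$ such that the points $x_\alpha=Jq(\alpha)$ and $w_\alpha=J\alpha$ satisfy

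$$\langle x_\alpha-w_\alpha,\ p-w_\alpha\rangle\le0 \tag{2.1}$$

and $(x_\alpha,w_\alpha)\in G$ for all $\alpha$. A class of systems is *tame* if all its members have realizations in one common model.

Inequality (2.1) implies $\|w_\alpha-p\|\le\|x_\alpha-p\|$. It will make our mapping directed, and $G$ will give closedness. We may always multiply $p$, $G$ and $J$ by a positive constant.

**Lemma 2.2.** (i) *The class of systems with $q=0$ is tame.*

(ii) *Let $\mathcal C_1,\mathcal C_2$ be tame. Then so is the class of systems exhausted by a layering $(S_1,S_2)$ with $S_i\in\mathcal C_i$.*

*Proof.* (i) Take $X=\mathbb R$, $p=1$, $G=\{(0,1)\}$ and $J\alpha=1$.

(ii) Let $J_i$ realize $S_i$ in the model $(X_i,p_i,G_i)$ of $\mathcal C_i$. In $X_1\oplus X_2$ take $p=(p_1,p_2)$. Put $J\alpha=(J_1\alpha,0)$ on $S_1$ and $J\alpha=(p_1,J_2\alpha)$ on $S_2$. Then (2.1) holds in each component. Let $G$ consist of the pairs whose $i$th components form an element of $G_i$ for some $i$. ∎

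For our induction we need computations that may start with arbitrary contents.

**Definition 2.3.** A *$k$-computation* in $\mathcal A$ consists of vector spaces $V_0,\dots,V_n$ of dimension at most $k$, linear maps $\phi_t:V_t\to\mathbb R^{(\mathcal A)}$ and $\tau_t:V_t\to V_{t-1}$, and elements $\alpha_t\in\mathcal A\cup\{0\}$ such that, for $1\le t\le n$,

$$\phi_t v-\phi_{t-1}\tau_tv\in\mathbb R\alpha_t\quad(v\in V_t),\qquad q(\alpha_t)\in\phi_{t-1}V_{t-1}\ \text{ if }\alpha_t\ne0.$$

The nonzero $\alpha_t$ are *executed*. For $v\in V_t$, we call $\phi_tv$ its *value* and $\tau_{s+1}\cdots\tau_tv$ its *trace* in $V_s$, where $s\le t$. The computation is *clean* if $V_0$ is spanned by the traces of vectors of value zero. An atom is *$k$-computable* if some clean $k$-computation executes it. Let $\mathcal E_k$ be the class of systems all of whose atoms are $k$-computable.

Thus a clean computation may borrow its initial contents, provided that it cancels them at some time. We shall repeatedly use the following consequence of the definition:

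$$\text{the values of }v\in V_t\text{ and of its trace in }V_s\text{ differ by an element of }\operatorname{span}\{\alpha_{s+1},\dots,\alpha_t\}. \tag{2.2}$$

**Lemma 2.3.** (i) *The $k$-computable atoms form a lower set.*

(ii) *An atom of a slice $S$ that is $k$-computable in $\mathcal A$ is $k$-computable in $S$. The converse holds if $S$ is a lower set.*

*Proof.* (i) By (2.2), all values of a clean computation are supported on executed atoms. Hence every parent of an executed atom is executed.

(ii) Delete the coordinates outside $S$ from all values, and replace each $\alpha_t\notin S$ by $0$. This preserves cleanness. If $S$ is a lower set, a computation in $S$ is also one in $\mathcal A$. ∎

## 3. REALIZATION THEOREMS FOR LAYERED SYSTEMS

Fix an integer $K\ge0$ and consider the following game in a Hilbert space. A *position* is a pair $(\rho,L)$, where $L$ is a subspace, $\dim L\le K$, and $\rho\perp L$. We choose a vector $\rho'$, and an opponent then chooses a subspace $L'$, subject to

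$$\rho'\perp L+\mathbb R(\rho-\rho'),\qquad L'\subset L+\mathbb R(\rho-\rho'),\qquad \dim L'\le K. \tag{3.1}$$

The next position is $(\rho',L')$. Note that $\|\rho'\|\le\|\rho\|$.

A *routine* consists of a separable Hilbert space $N$, a vector $r\in N$, a countable locally finite family $(Y_\lambda)_{\lambda\in\Lambda}$ of closed subsets of $N$, and a rule of play. For every Euclidean space $L_0$ of dimension at most $K$, the rule plays in $L_0\oplus N$ from the position $(r,L_0)$. At each turn, depending on the play so far, it either stops or chooses a move $\rho'$ together with a previously unused *label* $\lambda$ such that $P_N\rho'\in Y_\lambda$.

Routines can be rescaled, so $\|r\|$ can be made as small as desired. They can also be called inside a larger game. Indeed, suppose that the position is $(a+r,L)$, with $L\perp N$ and $a\perp L\oplus N$. Playing the routine in $L\oplus N$ and adding $a$ to every move preserves (3.1).

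**Theorem 3.1.** *For every $K$ there is a routine that never stops.*

*Proof.* At a position $(\rho,L)$, let $s_1\ge s_2\ge\cdots$ be the singular values of $P_{L_0}|_L$, padded with zeros. Consider the assertion

$(\mathrm R_\ell)$: for each $\theta>0$ there is a routine such that $s_{\ell+1}\le\theta$ whenever it stops.

The routine that stops at once proves $(\mathrm R_K)$. Assume $(\mathrm R_\ell)$ for some $0\le\ell\le K$.

**Step 1.** We define a rule that stops only when

$$\sum_i s_i^2\le\ell-\tfrac14. \tag{3.2}$$

Put $\varepsilon_n=1/(n+1)$ for $n\ge1$. In $F=\ell^2$, join consecutive vectors of an orthonormal basis by quarter circles. Moving along this path in steps of length $\varepsilon_n/16$ gives unit vectors $g_n$ with

$$\|g_{n+1}-g_n\|\le\varepsilon_n/16,\qquad g_n\rightharpoonup0.$$

By $(\mathrm R_\ell)$, choose routines with data $(N_n,r_n)$ such that $\|r_n\|\le\varepsilon_n/64$, each of which satisfies $\sum_i s_i^2\le\ell+1/4$ on stopping. Set

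$$N=F\oplus\bigoplus_{n\ge1}N_n,\qquad r=g_1+\sum_{n\ge1}r_n,\qquad X_n=L_0\oplus F\oplus\bigoplus_{i<n}N_i.$$

Round $n$ starts from a position $(a_n+\sum_{i\ge n}r_i,\,L)$ with $a_n\in X_n\setminus\{0\}$, $L\subset X_n$ and $a_n\perp L$. Initially $a_1=g_1$.

Call the $n$th routine. If it never stops, neither do we. Otherwise let $(b,L')$ be its final position in $L\oplus N_n$, and put $a=a_n+b$. Then $\|b\|\le\|r_n\|$, $b\perp a_n$ and $a\perp L'$. If $P_{L_0}|_{L'}$ satisfies (3.2), we stop.

Suppose that it does not. The projections $P_{X_n}$ and $P_L$ agree on $L'$, and $L_0\oplus\mathbb Rg_n\subset X_n$. Comparing Hilbert–Schmidt norms therefore gives

$$\|P_{L'}g_n\|^2\le(\ell+\tfrac14)-(\ell-\tfrac14)=\tfrac12. \tag{3.3}$$

Let $v$ be the component of $g_n$ orthogonal to $L'+\mathbb Ra$, and put

$$a_{n+1}=\frac{a+\varepsilon_n\|a\|v}{1+\varepsilon_n^2\|v\|^2}.$$

This is the projection of $a$ onto a line in $X_{n+1}$ orthogonal to $L'$. Hence $a_{n+1}+\sum_{i>n}r_i$ is a legal move. We make it, and round $n+1$ begins after the opponent's reply.

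**Step 2.** We provide the labels. Since $\|a_{n+1}\|^2\ge\|a_n\|^2/(1+\varepsilon_n^2)$ and $\sum\varepsilon_n^2<1$, we have $\|a_n\|\ge1/2$.

Let $c_n$, $c$, $c'$ be the cosines of the angles that $a_n$, $a$, $a_{n+1}$ make with $g_n$. We claim that $c_n\ge7/16$. This holds for $n=1$. If it holds for $n$, then

$$c\ge c_n-2\|b\|/\|a_n\|\ge c_n-\varepsilon_n/16\ge3/8,$$

and

$$c'=\frac{c+\varepsilon_n\|v\|^2}{\sqrt{1+\varepsilon_n^2\|v\|^2}}\ge c+\tfrac12\varepsilon_n\|v\|^2,\qquad c_{n+1}\ge c'-\varepsilon_n/16.$$

Here we used $c'\sqrt{1+z}\le c'+z/2$ for $z\ge0$. If $c\le1/2$, then (3.3) gives $\|v\|^2\ge1/4$, so $c_{n+1}\ge c_n$. If $c>1/2$, then $c_{n+1}\ge7/16$. This proves the claim.

A move of the called routine in round $n$ thus has inner product at least $7/32-1/64$ with $g_n$. For the last move of the round, this inner product is at least $3/16$. So the $N$-components of all these moves lie in

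$$Y_{n,*}=\{z\in N:\langle z,g_n\rangle\ge1/8\}.$$

Give the last move the label $(n,*)$. When the called routine uses a label $\lambda$ with set $Y^{(n)}_\lambda$, use the label $(n,\lambda)$ with set $Y_{n,*}\cap P_{N_n}^{-1}Y^{(n)}_\lambda$. The family $(Y_{n,*})$ is locally finite because $g_n\rightharpoonup0$. Hence the whole family is locally finite, and we have a routine.

**Step 3.** If $\ell=0$, then (3.2) is impossible and the theorem follows. If $\ell\ge1$, then (3.2) implies

$$s_1\cdots s_\ell\le s_\ell\le\kappa:=\big(1-\tfrac1{4\ell}\big)^{1/2}<1.$$

Call $m$ copies of our routine in succession, in orthogonal copies of $N$ and with disjoint label sets. This is again a routine. Let $L_j$ be the opponent's space when the $j$th copy stops. Then

$$P_{L_0}|_{L_m}=(P_{L_0}|_{L_1})\cdots(P_{L_{m-1}}|_{L_m}).$$

The product of the $\ell$ largest singular values is the norm of the $\ell$th exterior power, so it is submultiplicative. At the final stop we therefore have $s_\ell^\ell\le\kappa^m$. This proves $(\mathrm R_{\ell-1})$, and downward induction finishes the proof. ∎

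The game applies to a system when each atom determines a small space containing the coefficient sums of its query.

**Definition 3.1.** A layering $S_1,S_2,\dots$ exhausting a system is *$K$-transparent* if each $\alpha\in S_n$ can be assigned subspaces $U_i(\alpha)\subset\mathbb R^{i-1}$, $1\le i\le n$, of dimension at most $K$ such that

- (a) $(0,\dots,0,1)\in U_{i+1}(\alpha)\subset U_i(\alpha)\oplus\mathbb R$ for $i<n$;
- (b) $U_i(\beta)=U_i(\alpha)$ whenever $\beta\preceq\alpha$ and both spaces are defined;
- (c) $\Sigma_{(S_1,\dots,S_n)}q(\alpha)\in U_n(\alpha)\oplus\mathbb R$.

**Theorem 3.2.** *Let $\mathcal C$ be tame. Then the class of systems having a $K$-transparent layering whose nonempty layers belong to $\mathcal C$ is tame.*

*Proof.* Take the routine $(N,r,(Y_\lambda))$ of Theorem 3.1, with $L_0=\{0\}$. Let $(X_\lambda,p_\lambda,G_\lambda)$ be rescaled copies of a model for $\mathcal C$, with $\sum_\lambda\|p_\lambda\|^2<\infty$. Define

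$$X=N\oplus\bigoplus_\lambda X_\lambda,\qquad p=r+\sum_\lambda p_\lambda,$$

$$G=\bigcup_\lambda\big\{(x,w):\ r-P_Nw\in Y_\lambda,\ (P_{X_\lambda}x,P_{X_\lambda}w)\in G_\lambda\big\}.$$

The set $G$ misses the diagonal. It is closed, being a locally finite union of closed sets.

Associate a play with each $\alpha\in S_n$ as follows. Put $y_0=0$. For $1\le i\le n$, let the position before the $i$th move be $(r-y_{i-1},L^{(i)})$, where

$$L^{(i)}=\Big\{\sum_{j=1}^{i-1}u_jy_j:\ u\in U_i(\alpha)\Big\}.$$

Write the routine's move as $r-y_i$ and its label as $\lambda_i$. By (a), we have $y_{i-1}\in L^{(i)}$ and

$$L^{(i+1)}\subset L^{(i)}+\mathbb Ry_i=L^{(i)}+\mathbb R(y_i-y_{i-1}).$$

So the play is legal, and $r-y_n\perp L^{(n)}+\mathbb Ry_n$. By (b), the play of an ancestor of $\alpha$ is an initial part of the play of $\alpha$.

Fix realizations $J_{n,\lambda}$ of $S_n$ in $(X_\lambda,p_\lambda,G_\lambda)$, and set

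$$J\alpha=y_n+\sum_{i<n}p_{\lambda_i}+J_{n,\lambda_n}\alpha.$$

We check (2.1) in each component.

- In $N$, condition (c) gives $P_Nx_\alpha\in L^{(n)}+\mathbb Ry_n$, so the inner product is zero.
- In $X_{\lambda_i}$ with $i<n$, the component of $p-w_\alpha$ is zero.
- In $X_{\lambda_n}$, only the parents in $S_n$ contribute to $x_\alpha$, because labels are not repeated. The components of $x_\alpha$ and $w_\alpha$ are therefore those given by $J_{n,\lambda_n}$.
- In every other $X_\lambda$, both $x_\alpha$ and $w_\alpha$ vanish.

Finally, the third item and $r-y_n\in Y_{\lambda_n}$ give $(x_\alpha,w_\alpha)\in G$. ∎

## 4. REALIZATION THEOREMS FOR COMPUTATIONS WITH BOUNDED MEMORY

Fix $k\ge1$. An atom of a slice $S$ is *hard in $S$* if it is not $(k-1)$-computable in $S$. A *staircase* is a finite, possibly empty, layering $\mathbf B=(B_1,\dots,B_c)$ such that, for $1\le i<c$, every atom of $B_{i+1}$ has an ancestor that belongs to $B_i$ and is hard in $B_i$. For an atom $\alpha$, put

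$$Z_{\mathbf B}(\alpha)=\operatorname{span}\{\Sigma_{\mathbf B}q(\beta):\ \beta\preceq\alpha,\ \beta\notin|\mathbf B|\}.$$

The next theorem limits what can be retrieved from a staircase, however much is recomputed.

**Theorem 4.1.** *If $\alpha$ is $k$-computable, then $\dim Z_{\mathbf B}(\alpha)\le3k+1$ for every staircase $\mathbf B$.*

*Proof.* **Step 1.** We show that any $(k-1)$-computation in $|\mathbf B|$, clean or not, executes atoms from at most $2k-1$ layers.

For $0\le i\le c$, let $O_i\subset V_0$ be spanned by the traces of vectors whose values are supported in $B_1\cup\dots\cup B_i$. These spaces increase with $i$.

Suppose that $i\ge1$, that an atom of $B_{i+1}$ is executed, and that $O_{i-1}=O_{i+1}$. Keep only the vectors whose traces lie in $O_{i+1}$, and restrict the values and the executed atoms to the slice $B_i\cup B_{i+1}$. All queries for atoms of this slice are retained. We obtain a $(k-1)$-computation in the slice, and it is clean because its initial space is $O_{i-1}$. By Lemma 2.3, every ancestor in $B_i$ of the executed atom is $(k-1)$-computable in $B_i$. This contradicts the definition of a staircase.

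The chain $(O_i)$ has at most $k-1$ strict inclusions. Thus at most $2(k-1)$ layers other than $B_1$ contain executed atoms.

**Step 2.** We select a time interval that meets few layers. We may assume that $\alpha\notin|\mathbf B|$, since otherwise $Z_{\mathbf B}(\alpha)=\{0\}$. Take a clean $k$-computation executing $\alpha$, and a time $u$ at which $q(\alpha)$ is a value.

Call a vector *low* if its value is supported in $|\mathbf B|$. Let $O(s,t)\subset V_s$ be spanned by the traces of the low vectors in $V_s,\dots,V_t$. Call $[s,t]$ *full* if $O(s,t)=V_s$. The entire time interval is full by cleanness. Choose a shortest full interval $[s,t]$ containing $u$.

No interval $[j,t-1]$ with $s<j\le t-1$ is full. Indeed, suppose that one is. If $j\le u$, then $[j,t]$ is a shorter full interval containing $u$. If $j>u$, the traces of vectors in $V_t$ pass through $V_j=O(j,t-1)$, so they lie in $O(s,t-1)$. Then $[s,t-1]$ is a shorter full interval containing $u$.

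The spaces $O(j,t-1)$, $s<j\le t-1$, therefore have dimension at most $k-1$. Each is mapped into its predecessor by $\tau_j$, and each contains all low vectors of $V_j$. Restricted to $|\mathbf B|$, they form a $(k-1)$-computation that executes those of $\alpha_{s+2},\dots,\alpha_{t-1}$ which lie in $|\mathbf B|$. By Step 1, the atoms $\alpha_{s+1},\dots,\alpha_t$ meet at most $2k+1$ layers of $\mathbf B$.

**Step 3.** By fullness and (2.2), every value at a time in $[s,t]$ is supported in $|\mathbf B|\cup\{\alpha_{s+1},\dots,\alpha_t\}$. Hence, if $q(\beta)$ is such a value, so is the query of each parent of $\beta$ outside $|\mathbf B|$.

Start from $\alpha$ and recall that $|\mathbf B|$ is a lower set. We find that all the queries defining $Z_{\mathbf B}(\alpha)$ are values at times in $[s,t]$. By (2.2), they belong to

$$\phi_sV_s+\operatorname{span}\{\alpha_{s+1},\dots,\alpha_t\}.$$

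The image of this space under $\Sigma_{\mathbf B}$ has dimension at most $k+(2k+1)$. ∎

**Theorem 4.2.** *For every $k\ge0$, the class $\mathcal E_k$ is tame.*

*Proof.* Systems in $\mathcal E_0$ have $q=0$, so Lemma 2.2(i) applies. Let $k\ge1$ and assume that $\mathcal E_{k-1}$ is tame.

For $K\ge-1$, let $\mathcal Z_K$ be the class of systems in which $\dim Z_{\mathbf B}(\alpha)\le K$ for all staircases and all atoms. By Theorem 4.1, it suffices to show that each $\mathcal Z_K$ is tame. The class $\mathcal Z_{-1}$ contains only the empty system. Let $K\ge0$ and assume that $\mathcal Z_{K-1}$ is tame.

For a staircase $\mathbf B$ in a system $\mathcal A\in\mathcal Z_K$, define

$$W_{\mathbf B}(\alpha)=\operatorname{span}\{\Sigma_{\mathbf B}q(\gamma):\ \gamma\in\mathcal A,\ \gamma\succeq\alpha\}.$$

This space accounts for all possible continuations from $\alpha$. If $\beta\preceq\alpha$, then $W_{\mathbf B}(\alpha)\subset W_{\mathbf B}(\beta)$.

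Say that $S$ *continues* $\mathbf B$ if appending $S$ to $\mathbf B$ gives a staircase. Let $\mathcal P_\ell$ be the class of all slices $S$, of all systems in $\mathcal Z_K$, that continue some staircase $\mathbf B$ with

$$\dim W_{\mathbf B}(\alpha)\ge\ell\qquad(\alpha\in S). \tag{4.1}$$

The empty staircase shows that $\mathcal Z_K\subset\mathcal P_0$. We prove by downward induction that $\mathcal P_\ell$ is tame.

**Step 1.** We show that $\mathcal P_{K+1}\subset\mathcal Z_{K-1}$.

Let $S$ continue $\mathbf B$, and suppose that $S\notin\mathcal Z_{K-1}$. Then the system $S$ has a staircase $\mathbf B'$ and an atom $\alpha\notin|\mathbf B'|$ with $\dim Z_{\mathbf B'}(\alpha)\ge K$. When $K=0$, take $\mathbf B'$ empty.

The concatenation $\mathbf B''$ of $\mathbf B$ and $\mathbf B'$ is a staircase in $\mathcal A$. The space $Z_{\mathbf B''}(\alpha)$ projects onto $Z_{\mathbf B'}(\alpha)$, so it has the maximal dimension $K$. For every $\gamma\succeq\alpha$ it follows that

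$$\Sigma_{\mathbf B''}q(\gamma)\in Z_{\mathbf B''}(\gamma)=Z_{\mathbf B''}(\alpha).$$

Projecting onto the coordinates of $\mathbf B$ gives $\dim W_{\mathbf B}(\alpha)\le K$. Thus (4.1) fails for $\ell=K+1$.

**Step 2.** Let $0\le\ell\le K$, assume that $\mathcal P_{\ell+1}$ is tame, and let $S$ continue $\mathbf B$ and satisfy (4.1). We construct a layering of $S$.

Put $D_1=S$ and $\mathbf B^1=\mathbf B$. Suppose that $D_n$ continues $\mathbf B^n$. Call $\beta\in D_n$ *terminal at stage $n$* if

$$\beta\text{ is hard in }D_n\quad\text{and}\quad\dim W_{\mathbf B^n}(\beta)\le\ell.$$

The nonterminal atoms form a lower set in $D_n$. Let $S_n$ consist of the atoms of $D_n$ that have no terminal proper ancestor. This is also a lower set in $D_n$. Put $D_{n+1}=D_n\setminus S_n$, and obtain $\mathbf B^{n+1}$ by appending $S_n$ to $\mathbf B^n$.

Each atom of $D_{n+1}$ has a terminal ancestor. A minimal one belongs to $S_n$, and it is hard in $S_n$ by Lemma 2.3(ii). Hence $D_{n+1}$ continues $\mathbf B^{n+1}$. Since every atom has finitely many ancestors, the layers $S_n$ exhaust $S$.

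**Step 3.** We show that all $S_n$ belong to one tame class. Each $S_n$ is exhausted by a layering into the following three parts.

1. The atoms with $\dim W_{\mathbf B^n}\ge\ell+1$. They continue $\mathbf B^n$ and form a member of $\mathcal P_{\ell+1}$.
2. The remaining nonterminal atoms. They are $(k-1)$-computable in $D_n$, so they form a member of $\mathcal E_{k-1}$ by Lemma 2.3(ii).
3. The terminal atoms. None is a parent of another, so they form a system with $q=0$.

Lemma 2.2 now gives a tame class that depends only on $k$, $K$ and $\ell$.

**Step 4.** We show that the layering is $(K+1)$-transparent. Let $\alpha\in D_{j+1}$. It has an ancestor that is terminal at stage $j$, and $W_{\mathbf B^j}(\alpha)$ projects onto $W_{\mathbf B}(\alpha)$. Together with (4.1), this gives

$$\dim W_{\mathbf B^j}(\alpha)=\ell\qquad(\alpha\in D_{j+1}). \tag{4.2}$$

Let $\pi$ delete the coordinates belonging to $\mathbf B$. For $\alpha\in S_n$, put $U_1(\alpha)=\{0\}$ and

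$$U_i(\alpha)=\pi W_{\mathbf B^{i-1}}(\alpha)\oplus\mathbb R\subset\mathbb R^{i-1}\qquad(2\le i\le n).$$

By (4.2), these spaces have dimension at most $K+1$. Condition (a) holds because $W_{\mathbf B^i}(\alpha)$ projects onto $W_{\mathbf B^{i-1}}(\alpha)$. Condition (c) follows by taking $\gamma=\alpha$ in the definition of $W$. For (b), let $\beta\preceq\alpha$ both lie in $D_i$, with $i\ge2$. Then $W_{\mathbf B^{i-1}}(\alpha)\subset W_{\mathbf B^{i-1}}(\beta)$, and (4.2) forces equality.

Theorem 3.2 shows that $\mathcal P_\ell$ is tame. This completes the three inductions. ∎

To obtain a single-valued mapping, we need distinct formal queries to have distinct images.

**Corollary 4.1.** *Every nonempty system in $\mathcal E_k$ of cardinality at most that of $\mathbb R$ has an injective realization with dense range in some model $(X,p,G)$. For this realization, $p\notin\overline{\{x_\alpha\}}$ and $p\ne0$.*

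*Proof.* Choose linearly independent vectors $h$ and $h_\alpha$ in $\ell^2$, for instance among the sequences $(t^n)_n$ with $0<t<1$. Define a linear map $J'$ recursively by

$$J'\alpha=\tfrac12\big(J'q(\alpha)+h\big)+\eta_\alpha h_\alpha,\qquad \eta_\alpha>0.$$

If $\beta$ is maximal in the support of $\xi\ne0$, then $J'\xi$ has a nonzero coefficient at $h_\beta$. Thus $J'$ is injective, and $J'q(\alpha)\ne h$ at each step of the recursion. At $\eta_\alpha=0$, the left side of (2.1) with target $h$ would equal $-\|J'q(\alpha)-h\|^2/4<0$. So we can choose $\eta_\alpha>0$ for which (2.1) holds.

Take the direct sum of $J'$ with a realization from Theorem 4.2, imposing the condition $G$ only on the latter component. Then replace the space by the closure of the range, the target by its projection onto that subspace, and $G$ by its restriction. This preserves (2.1).

If $x_{\alpha_j}\to p$, then $w_{\alpha_j}\to p$ and $(p,p)\in G$, which is impossible. A minimal atom has $x_\alpha=0$, so $p\ne0$. ∎

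## 5. LETHARGY THEOREMS FOR QUASI-NONEXPANSIVE MAPPINGS

We can now answer Question 1.1.

**Theorem 5.1.** *Let $H$ be an infinite-dimensional Hilbert space, and let $(d_k)_{k\ge0}$ be a sequence of nonnegative numbers. The following are equivalent.*

- (i) *There is a quasi-nonexpansive $T:H\to H$, with $I-T$ closed at zero, such that $\delta_k(T)=d_k$ for all $k$.*
- (ii) *The sequence is nonincreasing, tends to zero, and satisfies $d_{k+1}<d_k$ whenever $d_k>0$.*

*In* (i), *$T$ can be chosen directed and with exactly one fixed point.*

*Proof.* **Step 1.** We prove that (i) implies (ii). Put $p=P_{F(T)}0$. Let $M$ be a closed subspace and $z=P_Mp$. Suppose that

$$z_j\to z\quad\text{for some sequence with } z_j,\,Tz_j\in M. \tag{5.1}$$

By Pythagoras' theorem, $\|Tz_j-p\|\le\|z_j-p\|$ gives $\|Tz_j-z\|\le\|z_j-z\|$. Closedness yields $z\in F(T)$. Since $\|z\|\le\|p\|$, we conclude that $z=p$.

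The spaces $M_k(T)$ increase, so $(d_k)$ is nonincreasing. If $d_{k+1}=d_k$, take $M=M_{k+1}(T)$. Then $z\in M_k(T)\subset\overline{R_{k+1}(T)}$ by Lemma 2.1. Hence (5.1) holds and $d_k=0$. By the same lemma, (5.1) holds for $M=\overline{\bigcup_kM_k(T)}$. Therefore $d_k\to0$.

**Step 2.** For the converse, we build a system containing every formal run. Starting from the empty set, repeatedly adjoin an atom $[\xi]$ for each finite linear combination $\xi$ of existing atoms that does not yet have one. After countably many rounds we obtain a system $\mathcal A$ of the cardinality of $\mathbb R$, with $q([\xi])=\xi$ and $q$ bijective.

Define $\Theta\xi=[\xi]$ on $\mathbb R^{(\mathcal A)}$, and put

$$\mathcal A_k=\Theta(R_k(\Theta)),\qquad \mathcal A_{-1}=\emptyset,\qquad S_k=\mathcal A_k\setminus\mathcal A_{k-1}.$$

By Lemma 2.1, the $\mathcal A_k$ are increasing lower sets. A finite run of $\Theta$ with memory $k$ is a $k$-computation: take each $\phi_t$ to be the inclusion and define $\tau_t$ on a basis using (1.2). It is clean because $V_0=\{0\}$. Hence $\mathcal A_k$ and $S_k$ belong to $\mathcal E_k$.

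Each $S_k$ is nonempty. Indeed, $S_0=\{[0]\}$. If $\mathcal A_k=\mathcal A_{k-1}$ for some $k\ge1$, Lemma 2.1 shows that every vector of $\mathbb R^{(\mathcal A_k)}$ is the query of an atom of $\mathcal A_k$. In the realization of $\mathcal A_k$ from Corollary 4.1, the points $x_\alpha$ would then be dense, contradicting that corollary.

**Step 3.** We construct $T$. Let $m$ be the first index with $d_m=0$, or $m=\infty$ if there is none. From now on, $k$ ranges over the integers $0\le k\le m$.

Corollary 4.1 gives an injective realization $J_k$ of $S_k$, with dense range, in a model $(X_k,p_k,G_k)$. Rescale so that

$$\|p_k\|^2=d_{k-1}^2-d_k^2\qquad(k\ge1).$$

Regard $\bigoplus_kX_k$ as a subspace of $H$, and put

$$p=\sum_kp_k,\qquad J\alpha=p_0+\dots+p_{k-1}+J_k\alpha\quad(\alpha\in S_k).$$

The linear extension of $J$ is injective. Indeed, if $S_k$ is the last layer meeting the support of $\xi$, then the $X_k$-component of $J\xi$ is nonzero.

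Write $x_\alpha=Jq(\alpha)$ and $w_\alpha=J\alpha$. As in Lemma 2.2, inequality (2.1) holds componentwise, and

$$(P_{X_k}x_\alpha,\ P_{X_k}w_\alpha)\in G_k\qquad(\alpha\in S_k). \tag{5.2}$$

Since $J$ and $q$ are injective, the points $x_\alpha$ are distinct. We may therefore define

$$Tx=\begin{cases}w_\alpha,& x=x_\alpha\text{ for some }\alpha\in\bigcup_kS_k,\\ p,&\text{otherwise.}\end{cases}$$

By (5.2), $w_\alpha\ne x_\alpha$, and then (2.1) gives $x_\alpha\ne p$. Thus $F(T)=\{p\}$ and $T$ is directed.

**Step 4.** We verify closedness. Let $z_j\to z$ and $Tz_j\to z$. If infinitely many $z_j$ are not of the form $x_\alpha$, then $z=p$. Otherwise we may write $z_j=x_{\alpha_j}$ with $\alpha_j\in S_{k_j}$.

Each $G_k$ is closed and misses the diagonal, so by (5.2) no value of $k_j$ occurs infinitely often. Hence $m=\infty$ and $k_j\to\infty$. For each $k$, we then have $P_{X_k}Tz_j=p_k$ for all large $j$. Since $Tz_j\in\bigoplus_kX_k$, it follows that $z=p$.

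**Step 5.** We compute $\delta_k(T)$. The map $J$ is injective, and $TJ\xi=J\Theta\xi$ on $R_k(\Theta)$. Induction on the length of a run shows that the runs of $T$ with memory $k$ are exactly the images under $J$ of those of $\Theta$. Since the ranges of $J_0,\dots,J_k$ are dense,

$$M_k(T)=\overline{\operatorname{span}}\,J(\mathcal A_k)=X_0\oplus\dots\oplus X_k.$$

Consequently $\delta_k(T)^2=\sum_{j>k}\|p_j\|^2=d_k^2$. If $m$ is finite, both sequences vanish from index $m$ on. ∎

Anchors, starting points and perturbations from a prescribed subspace of infinite codimension do not help.

**Corollary 5.1.** *Let $E\subset H$ be a closed subspace of infinite codimension, and let $d_0>d_1>\cdots$ tend to zero. There exist a directed mapping $T:H\to H$, with $I-T$ closed at zero and $F(T)=\{p\}$, and closed subspaces $N_k$ with $\operatorname{dist}(p,N_k)=d_k$, having the following property. Whenever*

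$$V_0\subset E,\qquad x_t\in V_{t-1}+E,\qquad V_t\subset V_{t-1}+E+\mathbb R\,Tx_t,\qquad\dim V_t\le k$$

*for all $t$, the spaces $V_t$ and the vectors $x_t$, $Tx_t$ lie in $N_k$. In particular, no sequence of linear combinations of these vectors has $p$ as a weak cluster point.*

*Proof.* Let $T_0$ be the directed mapping on $E^\perp$ given by Theorem 5.1, and put $T=T_0P_{E^\perp}$. This mapping is directed, has the same fixed point, and $I-T$ is closed at zero. The spaces $P_{E^\perp}V_t$ form a run of $T_0$ with memory $k$. Take $N_k=E\oplus M_k(T_0)$. ∎

**Corollary 5.2.** *Let $H$ be infinite-dimensional. For every $m\ge0$ there is a directed mapping $T:H\to H$, with $I-T$ closed at zero and $F(T)=\{p\}$, such that $p\in\overline{R_{m+1}(T)}\setminus\overline{R_m(T)}$.*

*Proof.* Use the construction above with a sequence that first vanishes at $m$. Then $p\in M_m(T)\subset\overline{R_{m+1}(T)}$. The set $R_m(T)$ consists of the points $x_\alpha$ with $\alpha\in S_0\cup\dots\cup S_m$. For $\alpha\in S_k$, their $X_k$-components stay away from $p_k$ by Corollary 4.1. ∎

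Finally, the mapping in Corollary 5.1 cannot be continuous. The proof combines uncomputation, as in Bennett [3], with a saturation argument of the kind used in control theory [9].

**Proposition 5.1.** *If $T:H\to H$ is continuous and quasi-nonexpansive, then $P_{F(T)}0\in\overline{R_1(T)}$.*

*Proof.* The set $D=\overline{R_1(T)}$ is invariant under $z\mapsto z+bT(az)$ for all $a,b\in\mathbb R$. The set $L=\{v:D+\mathbb Rv\subset D\}$ is a closed subspace contained in $D$. For $v\in L$ and $z\in D$, the points

$$z+nv,\qquad z+nv+bT(v+z/n),\qquad z+bT(v+z/n)$$

belong successively to $D$. Letting $n\to\infty$ gives $Tv\in L$. Hence (5.1) holds for $M=L$ with a constant sequence, and $P_{F(T)}0\in L\subset D$. ∎

**Remark 5.1.**

1. In (1.1), take $A=B=I$, $C=F(T)$ and $Q=H$, with $T$ from Corollary 5.1 and with $E$ containing the anchors and starting points. The only solution is $(p,p)$. Scheme (3.31) of [13], with $S_j=T$ and $T_j=I$, satisfies the conditions of that corollary with $k=2$. Thus demiclosedness in [13, Theorem 3.2] cannot be weakened to closedness, and no other linear-span scheme with bounded memory can achieve this.
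2. The method of Theorem 1.1 converges strongly for the same mapping. The failure is therefore due to the bound on memory.
3. The restriction to linear-span methods is part of all our statements. They do not cover methods that may evaluate $T$ along an externally supplied dense sequence of $H$.

## CONCLUDING REMARKS

For linear-span methods and quasi-nonexpansive mappings with $I-T$ closed at zero, each additional stored vector reduces $\delta_k(T)$ until it vanishes. In infinite dimensions this quantity tends to zero at a completely arbitrary rate. Our mappings are defined by recursion, and they depend on the prescribed subspace of starting data. We close with a question.

Is there one quasi-nonexpansive mapping, with $I-T$ closed at zero, for which all linear-span methods with bounded memory fail from every starting point in a residual subset of $H$?
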